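# Location problems with unknown cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Weber problem with $q$-th powers of distances cut off at $C$, when locations must be chosen before $C$ is known. For $q=1$ and any metric, one location is within the golden ratio of the optimum for all $C>0$ at once. For squared Euclidean distances the factor is $2$. Both factors are best possible.

We then determine how many locations are needed to come within $1+\varepsilon$ of the optimum for every $C$. This number is bounded independently of the instance. Over all metric spaces its exact order is $\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$ for $q=1$ and $\varepsilon^{-q/(q+1)}$ for $q>1$. In Euclidean spaces it is $\varepsilon^{-1/2+o(1)}$ for $q\le 3/2$, and of exact order $\varepsilon^{-(2q-1)/(2q+1)}$ for $q>3/2$. One greedy algorithm attains all these bounds.

## 1 Introduction

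Given a family $\mathcal A$ of $n$ points in a metric space $(X,d)$, an exponent $q\ge1$ and a cutoff $C>0$, consider the problem

$$g(C):=\min_{x\in X}f_C(x),\qquad f_C(x):=\sum_{a\in\mathcal A}\min\{d(x,a)^q,C\}.\tag{1}$$

It goes back to the Weber problem with limited distances of [DMW91]. Following Müller, Schöbel and Schuhmacher [MSS22], we call an optimal solution a *barycenter*. These authors add the option of an *empty* barycenter at cost $\alpha nC$. They also observe that barycenters jump as $C$ varies, and they compute up to $n$ locations that together solve (1) for every $C$.

In their example, $x$ is the site of a waste dump and $C$ is the price of having one's waste collected. Such a price may be fixed, or revised, long after land has been acquired. This suggests the following question: *how many sites must be reserved so that one of them is nearly optimal, whatever the cutoff turns out to be?*

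The cutoff ranges over infinitely many scales, and the points may cluster differently on each of them. Nevertheless, the number of sites can be bounded in terms of $q$ and the desired accuracy alone. We find the best factor that a single site can guarantee in the two classical cases. The site that achieves it is the barycenter at the cutoff where a suitably priced empty barycenter stops being optimal. For accuracy $1+\varepsilon$ we find the worst-case exponent of $1/\varepsilon$ for every $q$, both for general and for Euclidean distances. For squared distances it is $3/5$ in the Euclidean norm and $2/3$ in the Manhattan norm.

Section 2 fixes the setting and discusses earlier work. Section 3 treats a single site. Section 4 introduces the greedy algorithm and analyzes it for $q=1$, and Section 5 does so for $q>1$. Section 6 gives the lower bounds and a summary table. Section 7 lists what remains open.

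## 2 Lists of locations for all cutoffs

Closed balls $B(x,r)$ in $X$ are assumed to be compact, so that barycenters exist. This covers all norms on $\mathbb R^k$ and all finite metric spaces. The points of $\mathcal A$ may repeat, but they are not all equal. Throughout, $0<\varepsilon\le1/2$.

**Definition 1.** A set $\mathcal L\subseteq X$ is an *$\varepsilon$-list* if for every $C>0$ some $x\in\mathcal L$ satisfies $f_C(x)\le(1+\varepsilon)g(C)$. We write $\mathcal N_q(\varepsilon)$ for the supremum, over all $X$ and $\mathcal A$, of the size of a smallest $\varepsilon$-list. We write $\mathcal N_q^{\rm E}(\varepsilon)$ for the same supremum over Euclidean spaces of all dimensions.

Together with the empty barycenter, an $\varepsilon$-list also serves the problem with empty set of [MSS22], for all $C$ and all $\alpha$.

### Earlier work

General methods approximate the solution path of a parametric problem by few solutions. For concave dependence on the parameter, [GMLS12] obtain $O(\varepsilon^{-1/2})$ solutions, with a constant that depends on the parameter interval and the instance. The sets constructed in [BHRTV22] grow with the size of the instance. Our bounds are uniform in $n$, the dimension and the spread of the points. Section 6 shows that the order $\varepsilon^{-1/2}$ does not hold uniformly.

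Simultaneous approximation has been studied for other families of objectives. For one facility, [HJA22] obtain the tight factor $1+\sqrt2$ for any two objectives that sum the largest distances. In network design, one tree approximates all concave costs within a constant [GP10]. Small sets of solutions for all $\ell_p$-objectives in facility location are studied, under the name *portfolios*, in [GMS23]. We know of no corresponding results for (1).

### Notation

Let $\mu$ be the uniform probability measure on the family $\mathcal A$. We describe the cutoff by its *radius* $r=C^{1/q}$ and put

$$F_r(x):=\frac{f_C(x)}{nC}=\int\min\Big\{\frac{d(x,a)}r,1\Big\}^q d\mu(a),\qquad \rho(r):=\min_xF_r(x).$$

Both functions are positive, continuous and non-increasing in $r$, and $\rho(r)\to0$ as $r\to\infty$. A most frequent point of $\mathcal A$ is a barycenter for all small $r$. The points of $\mathcal A$ in $B(x,r)$ are called *active*.

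We use two elementary facts from [MSS22, Lemmas 1 and 5]: $\min\{d,r\}$ is a metric, and a barycenter minimizes the sum of $d(\cdot,a)^q$ over its own active points.

The notation $A\lesssim B$ means $A\le cB$ with $c$ depending only on $q$ and, in Sections 4 and 5, on a fixed parameter $\gamma$. We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. Integrals without a differential are taken with respect to $\mu$.

## 3 One location for all cutoffs

The empty barycenter is optimal exactly when $\rho(r)\ge\alpha$. We look at the location that takes over from it.

**Definition 2.** Let $0<\alpha<1$. If some location has mass at least $1-\alpha$, an *$\alpha$-threshold barycenter* is a most frequent point of $\mathcal A$. Otherwise it is a barycenter for a radius $r_0$ with $\rho(r_0)=\alpha$.

**Theorem 3.** *Let $x$ be an $\alpha$-threshold barycenter. Then $f_C(x)\le g(C)/\alpha$ for all $C>0$ in each of the following cases:*

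*(i) $q=1$, $d$ is any metric, and $1/\alpha=\varphi:=(1+\sqrt5)/2$;*

*(ii) $q=2$, $d$ is Euclidean, and $1/\alpha=2$.*

*Proof.* Fix a radius $r$ and a competitor $y\ne x$. Scale distances so that $r_0=1$. Then $x$ is a barycenter for radius $1$, and $F_1(x)\le\alpha$.

In the first case of Definition 2, any small enough $r_0$ has these two properties. There we may therefore assume $r\ge2$ and $d(x,y)\ge1$, and the steps below that use $\rho(1)=\alpha$ do not occur.

If $r\le1$, then $F_r(x)\le1\le\rho(r)/\alpha$. So let $r>1$ and put

$$u=\min\{d(x,\cdot),r\},\qquad v=\min\{d(y,\cdot),r\}.$$

We have to show $\int u^q\le\alpha^{-1}\int v^q$.

*ad (i).* Let $D=\min\{d(x,y),r\}$ and $\bar u=\min\{u,1\}$. Then $|u-v|\le D\le u+v$ and $\int\bar u\le\alpha$. Since $1/\alpha=1+\alpha$, it suffices to prove $\int(u-v)\le\alpha\int v$.

Suppose $D\ge1$. Considering $u\le1$ and $u>1$ separately gives $v\ge D(1-\bar u)$ and $u-v\le D(2\bar u-1)$. Hence

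$$\int(u-v)\le D(2\alpha-1)\le\frac{2\alpha-1}{1-\alpha}\int v=\alpha\int v .$$

Suppose $D<1$, and let $\sigma=\mu(u>1)$. Optimality of $x$ for radius $1$ gives

$$\int(u-v)\le\int\big[(u-1)_+-(v-1)_+\big]\le D\sigma .$$

Using $u-v\le2u-D$ on $\{u\le1\}$ instead gives

$$\int(u-v)\le D\sigma+2(\alpha-\sigma)-D(1-\sigma).$$

Multiply the first inequality by $2(1-D)$, the second by $D$, and add. This yields $(2-D)\int(u-v)\le D(2\alpha-D)\le\alpha^2$. The claim follows because $\int v\ge\rho(1)=\alpha$.

*ad (ii).* If $C=r^2\le2$, then $\int u^2\le CF_1(x)\le1=2\rho(1)\le2\int v^2$. So let $C\ge2$.

Take $x=0$ and write $y=De$ with $\|e\|=1$. Let $S=\{a\in\mathcal A:\|a\|\le1\}$. Since $x$ is the mean of $S$ and $\int_S(1-u^2)=1-F_1(x)\ge1/2$, we have

$$\int_Sa=0,\qquad \int_S(1-2u^2)\ge1-\mu(S).\tag{2}$$

Put $(M,\kappa)=(2D^2,D)$ if $D^2\le C-1$, and $(M,\kappa)=(C,1)$ otherwise. From $u\le v+D$ and $u^2\le C$ we get $u^2-2v^2\le M$ everywhere. We claim that on $S$

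$$Q:=2v^2-u^2-M(1-2u^2)+4\kappa\langle a,e\rangle\ge0 .$$

If $v=\|y-a\|$, then

$$Q=(1+2M)u^2-4(D-\kappa)\langle a,e\rangle+2D^2-M.$$

This is non-negative for the first choice of $(M,\kappa)$. For the second we have $D>1$ and $2D^2-C\ge D^2-1\ge(D-1)^2$, so $Q\ge(2u-D+1)^2$.

If $v=r$, then $Q\ge2C-M+(2M-1)u^2-4\kappa u$. For the first choice the right side equals $2C-2D^2+(2Du-1)^2-1-u^2\ge0$. For the second it is at least $2(1-u)^2$.

Integrating $Q\ge0$ over $S$ and using (2), we obtain

$$\int_S(2v^2-u^2)\ge M(1-\mu(S))\ge\int_{\mathcal A\setminus S}(u^2-2v^2).\qquad\square$$

**Example 1** (Both factors are optimal on the line). Place a fraction $p$ of the points at $0$, and the others at distinct positions very close to $1$. For small $C$, every $x\ne0$ loses a factor of at least $(1-1/n)/(1-p)$. For large $C$, the point $x=0$ loses a factor close to $(1-p)/p$ if $q=1$ and $p<1/2$, and close to $1/p$ if $q=2$. As $n\to\infty$ and $p\to1-\alpha$, these factors tend to $1/\alpha$.

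The example also shows that the classical Weber point does not suffice. It loses a factor near $2$ for $q=1$ as $p\uparrow1/2$, and an unbounded factor for $q=2$ as $p\uparrow1$.

**Corollary 4.** *The point $x$ of Theorem 3(i) satisfies $\sum_a h(d(x,a))\le\varphi\sum_a h(d(y,a))$ for all $y\in X$ and all concave non-decreasing $h$ with $h(0)=0$.*

*Proof.* On the finitely many distances involved, $h$ agrees with a non-negative combination of functions $\min\{\cdot,C\}$. $\square$

## 4 Exploiting the growth of the active sets

For higher accuracy we sweep through the cutoffs and add a barycenter whenever the list stops being good enough.

> **Algorithm 1** (Greedy list)
>
> 1. Let $x_1$ be a most frequent point of $\mathcal A$. Choose $r_1$ so that $x_1$ is a barycenter for all $r\le r_1$.
> 2. For $j=2,3,\dots$, let $r_j$ be the smallest $r$ with $\min_{i<j}F_r(x_i)\ge(1+\varepsilon)\rho(r)$, and let $x_j$ be a barycenter for $r_j$.
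> 3. When no such $r$ exists, return the points $x_1,\dots,x_N$ found so far.

The radii increase strictly, and the output is an $\varepsilon$-list. The barycenters can be taken from the output of [MSS22, Algorithm 4]. Step 2 then only compares piecewise linear functions of $C$.

Let $S_j$ be the active set of $x_j$ for radius $r_j$, and put

$$p_j=\mu(S_j),\qquad \rho_j=\rho(r_j),\qquad w_j=\int_{S_j}\Big(\frac{d(x_j,\cdot)}{r_j}\Big)^q,\qquad D_{ij}=d(x_i,x_j).$$

Then $\rho_j=1-p_j+w_j$, and by construction

$$E_{ij}:=F_{r_j}(x_i)-\rho_j\ge\varepsilon\rho_j\qquad\text{for all }i<j.\tag{3}$$

**Lemma 5.** *For $i<j$ we have $p_i<p_j$ and*

$$E_{ij}\le q\,(p_j-p_i)\,\frac{\min\{D_{ij},\,r_j-r_i\}}{r_j}.$$

*In particular, the algorithm terminates.*

*Proof.* We have $r^qF_r(x)=\int_0^rqt^{q-1}\big(1-\mu(B(x,t))\big)\,dt$. Since $F_{r_i}(x_i)\le F_{r_i}(x_j)$, it follows that

$$r_j^qE_{ij}\le\int_{r_i}^{r_j}qt^{q-1}\big[\mu(B(x_j,t))-\mu(B(x_i,t))\big]\,dt .$$

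The bracket is at most $p_j-p_i$. This gives $p_i<p_j$ and the bound with $r_j-r_i$.

Let $h(t)=\max\{p_i,\mu(B(x_j,t))\}$, where balls of negative radius are empty. The bracket is also at most $h(t)-h(t-D_{ij})$. This difference is non-negative, and its integral over $(-\infty,r_j]$ is at most $D_{ij}(p_j-p_i)$. $\square$

**Lemma 6.** *For $1<j<N$ we have $p_j\ge\varepsilon/2$ and $\rho_j\ge1-p_j\ge(\varepsilon/4q)^q$.*

*Proof.* The first bound follows from $1\ge F_{r_j}(x_1)\ge(1+\varepsilon)(1-p_j)$.

For the second, let $u$, $v$ and $D$ be $d(x_j,\cdot)$, $d(x_{j+1},\cdot)$ and $D_{j,j+1}$, each cut off at $r_{j+1}$. In $L^q(\mu)$, (3) gives $\|u\|^q\ge(1+\varepsilon)\|v\|^q$, and $D\le u+v$ then gives $D\le2\|u\|$. By optimality of $x_j$ for $r_j$ and Hölder's inequality,

$$\frac\varepsilon2\|u\|^q\le\int\big[(u^q-r_j^q)_+-(v^q-r_j^q)_+\big]\le\int_{\mathcal A\setminus S_j}qDu^{q-1}\le2q\|u\|^q(1-p_j)^{1/q}.\qquad\square$$

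We group the indices $1<j<N$ into *blocks*. For $P\in\{1,\frac89,(\frac89)^2,\dots\}$ and $R\in\{1,\frac12,\frac14,\dots\}$, the block $(P,R)$ consists of the $j$ with

$$\tfrac89P<p_j\le P\qquad\text{and}\qquad\tfrac12R<\rho_j\le R .$$

By Lemma 6, a non-empty block has $P\ge\varepsilon/2$ and $R\gtrsim\varepsilon^q$. Since $p_j$ and $\rho_j$ are monotone, there are $O(\log(1/\varepsilon))$ such blocks. Moreover $p_j+\rho_j\ge1$. Hence $\max\{P,R\}\ge1/2$, and within a block

$$p_j\text{ and }\rho_j\text{ each vary by at most }\min\{P,R\}\le2PR.\tag{4}$$

The *scale* of $j$ is $\lfloor\log_2r_j\rfloor$. The next lemma is the usual count of tangents to a concave function, as in [Rot92] and [GMLS12].

**Lemma 7.** *If a subset $J$ of a block meets at most $M\ge1$ scales, then $|J|\lesssim(MP/\varepsilon)^{1/2}$.*

*Proof.* For consecutive $i<j$ in $J$, (3) and Lemma 5 give $\varepsilon R/2\le q(p_j-p_i)(1-r_i/r_j)$. The terms $p_j-p_i$ sum to at most $2PR$, and the terms $1-r_i/r_j$ to at most $2M$. The Cauchy–Schwarz inequality yields $(|J|-1)^2\lesssim MP/\varepsilon$. Finally, $MP/\varepsilon\ge1/2$. $\square$

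**Definition 8.** Go through a block in increasing order. An index is a *root* if its active set is disjoint from those of all earlier roots of the block. Otherwise we assign to it an earlier root whose active set meets its own. A root is assigned to itself.

Fix $\gamma=1$ if $q=1$, and fix any $\gamma\in(0,q-1)$ if $q>1$. Let $\bar r$ be the largest radius in the block. An index $j$ with root $o$ is *regular* if

$$30r_j\le\bar r\qquad\text{and}\qquad(r_o/r_j)^\gamma\le\varepsilon R/8 .$$

A block has at most $2/P$ roots. For a root $o$ we put $U_o=\mathcal A\cap B(x_o,\bar r/10)$.

**Lemma 9.**

*(i) The total number of indices that are not regular is $\lesssim\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$.*

*(ii) Let $j$ be regular with root $o$. Then all points of $S_o\cup S_j$ lie within $3r_j$ of $x_o$, and hence in $U_o$. Moreover,*

$$\mu(U_o\setminus S_o)\le\min\{\tfrac29P,R\},\qquad\mu(S_o\cap S_j)\ge\tfrac23P .$$

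*Proof. ad (i).* In one block, the first condition of regularity fails on $O(1)$ scales. The second fails on $O(\log(1/\varepsilon))$ scales per root. Apply Lemma 7 with $M\lesssim\log(1/\varepsilon)/P$ and sum over the blocks.

*ad (ii).* Since $S_o$ meets $S_j$, we have $D_{oj}\le2r_j$, which gives the first claim. Next,

$$1-P\le\rho(\bar r)\le F_{\bar r}(x_o)\le1-\tfrac9{10}\mu(U_o),$$

so $\mu(U_o)\le\frac{10}9P$. Now use $p_o,p_j>\frac89P$ and $1-p_o\le R$. $\square$

From now on, for an index $j$ with root $o$, we write $u=d(x_o,\cdot)$ and $v=d(x_j,\cdot)$. Points outside $S_j$ pay the full cutoff at $x_j$. Hence, for regular $j$,

$$\tfrac12\varepsilon R\le E_{oj}\le r_j^{-q}\int_{S_j}(u^q-v^q).\tag{5}$$

**Theorem 10.** *For $q=1$, Algorithm 1 returns $N\lesssim\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$ points.*

*Proof.* By Lemma 9(i) it suffices to show that no index $j$ is regular. Suppose one is. We have $u-v\le2r_o-D_{oj}$ on $S_j\cap S_o$, and $u-v\le D_{oj}$ on $S_j\setminus S_o$. By Lemma 9(ii) the first set has the larger mass. So the right side of (5) is at most $2r_o/r_j\le\varepsilon R/4$, a contradiction. $\square$

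## 5 The length of the list for $q>1$

For $q>1$, a small mass of distant points can pull a barycenter away from a tight cluster, and regular indices do occur. We measure this pull. Fix a block $(P,R)$, and for regular $j$ define

$$\tau_j:=\Big(\frac1P\int_{S_j}(u/r_j)^{q-1}\Big)^{1/(q-1)},\qquad\theta:=(\varepsilon R/P)^{1/q}.$$

**Lemma 11.** *Every regular $j$ with root $o$ satisfies $D_{oj}\lesssim\tau_jr_j$ and $\tau_j\gtrsim\theta$.*

*Proof.* Scale so that $r_j=1$, and let $D=D_{oj}$. If $u\le D/4$, then $v\ge3D/4$, so $u^q-v^q\le-(D/4)^q$. If $u>D/4$, then $u^q-v^q\le qDu^{q-1}$ and $(D/4)^q\le Du^{q-1}$. In both cases

$$u^q-v^q\le(q+1)Du^{q-1}-(D/4)^q.$$

By (5),

$$\tfrac12\varepsilon R\le(q+1)DP\tau_j^{q-1}-\tfrac89P(D/4)^q .$$

This gives first $D\lesssim\tau_j$ and then $\varepsilon R\lesssim P\tau_j^q$. $\square$

We partition the regular indices of the block into *cells*. Two indices share a cell if they have the same root and the same scale. For a cell $Z$, let $\tau(Z)=\max_{j\in Z}\tau_j$. Put

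$$\lambda:=1-\frac1{q-\gamma}\in(0,1).$$

**Lemma 12.** *Any collection of cells of the block with at most $c\ge1$ cells per scale satisfies*

$$\sum_Z\tau(Z)^{q-1}\lesssim\frac RP\,(cP)^\lambda .$$

*Proof.* From each cell choose an index $j$ with $\tau_j=\tau(Z)$. Let $I_s=\sum_j\int_{S_j}(u/r_j)^s$, summed over the chosen indices. The sum to be bounded is $I_{q-1}/P$. Since $q-1=\lambda q+(1-\lambda)\gamma$, Hölder's inequality gives $I_{q-1}\le I_q^\lambda I_\gamma^{1-\lambda}$. It remains to show $I_\gamma\lesssim R$ and $I_q\lesssim cPR$.

Fix a root $o$. Its chosen indices have distinct scales, and $u/r_j\le3$ on $S_j$. Summing geometric series, the total integrand of $I_\gamma$ belonging to $o$ is $O(1)$ on $U_o\setminus S_o$. On $S_o$ it is at most

$$\sum_j(r_o/r_j)^\gamma\lesssim\varepsilon R.\tag{6}$$

By Lemma 9(ii) and (4), each root thus contributes $O(PR)$. There are at most $2/P$ roots, so $I_\gamma\lesssim R$.

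For $I_q$, note that $D_{oj}\le r_o+v$ on $S_o\cap S_j$, a set of mass at least $\frac23P$. Thus $PD_{oj}^q\lesssim Pr_o^q+w_jr_j^q$. With $u\le v+D_{oj}$ this gives

$$\int_{S_j}(u/r_j)^q\lesssim w_j+P(r_o/r_j)^q .$$

By (6), the last terms sum to $O(\varepsilon R)=O(PR)$ over all roots. Furthermore,

$$\rho(2r_j)\le F_{2r_j}(x_j)\le\rho_j-w_j/2,$$

so $w_j\le2(\rho(r_j)-\rho(2r_j))$. The intervals $[r_j,2r_j]$ lie between the extreme radii of the block and cover each radius at most $2c$ times. By (4), $\sum_jw_j\lesssim cPR$. $\square$

The next lemma is the only step of the upper bound that distinguishes Euclidean distances.

**Lemma 13.** *Every cell satisfies $|Z|\lesssim(\tau(Z)/\theta)^\beta$, where $\beta=q$ in general and $\beta=\max\{q/2,\,q-1\}$ in Euclidean spaces.*

*Proof.* Write $\tau=\tau(Z)$ and $z=|Z|-1$. As $\tau\gtrsim\theta$, we may assume $z\ge1$. Scale so that the radii of the cell lie in $[1,2)$. By Lemma 11, all its barycenters lie within $K\tau$ of $x_o$, for a constant $K$.

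We first claim that for $i<j$ in $Z$

$$\delta_{ij}:=\frac{p_j-p_i}{P\tau^{q-1}}\lesssim1 .$$

This is clear if $K\tau>1/2$. Otherwise $u>1/2$ on $S_j\setminus S_i$, so $\mu(S_j\setminus S_i)\le4^{q-1}P\tau^{q-1}$, and the claim follows.

Let $\Pi$ be the sum of $\min\{D_{ij},r_j-r_i\}$ over the $z$ steps between consecutive indices of $Z$. By (3), Lemma 5 and the Cauchy–Schwarz inequality, $z^2\varepsilon R\lesssim P\tau^{q-1}\Pi$. That is,

$$z^2\lesssim(\tau/\theta)^q\,\Pi/\tau.\tag{7}$$

In any metric space $\Pi\lesssim z\tau$, which gives $\beta=q$. In the Euclidean case we put $\nu=\min\{1,1/(q-1)\}$ and show $\Pi\lesssim\tau z^{1-\nu}$. Then (7) gives $\beta=q/(1+\nu)$, as required.

*Nested balls.* We show that for $i<j$ in $Z$

$$D_{ij}\le r_j-r_i\quad\Longrightarrow\quad D_{ij}\lesssim\tau\,\delta_{ij}^{\nu}.\tag{8}$$

Under the hypothesis, $S_i\subseteq S_j$. Let $\Phi(b)=\|b\|^{q-2}b$, with $\Phi(0)=0$. Each barycenter is optimal for its active set, so $\int_{S_i}\Phi(x_i-a)=\int_{S_j}\Phi(x_j-a)=0$. Therefore

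$$\int_{S_i}\big\langle\Phi(x_j-a)-\Phi(x_i-a),\,x_j-x_i\big\rangle\le2^{q-1}(p_j-p_i)D_{ij}.$$

We use the standard inequality

$$\langle\Phi(b)-\Phi(b'),b-b'\rangle\gtrsim(\|b\|+\|b'\|)^{q-2}\|b-b'\|^2\qquad(b\ne b'),$$

see [GM75]. Its constant does not depend on the dimension, because two vectors span at most a plane.

For $q\ge2$ the integral is thus $\gtrsim PD_{ij}^q$. For $q<2$, Markov's inequality shows that $u\lesssim\tau$ on a part of $S_i$ of mass at least $P/3$. On that part $\|x_i-a\|+\|x_j-a\|\lesssim\tau$, so the integral is $\gtrsim P\tau^{q-2}D_{ij}^2$. In both cases (8) follows.

*Splitting the cell.* Consecutive balls need not be nested, so we group the steps. Starting at $i\in Z$, let

$$D^*=\max\{D_{ij}:\ j\in Z,\ j\ge i,\ r_j-r_i\le2D_{ij}\}.$$

Then $D_{ij}\le\max\{D^*,(r_j-r_i)/2\}$ for all $j\ge i$ in $Z$. Let $k$ be the first index of $Z$ with $r_k-r_i>6D^*$. If there is none, all remaining steps contribute at most $6D^*\lesssim\tau$ to $\Pi$.

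Otherwise $D_{ik}\le(r_k-r_i)/2$. An index $j$ attaining $D^*$ satisfies $i\le j<k$ and

$$D_{jk}\le D^*+\tfrac12(r_k-r_i)\le r_k-r_i-2D^*\le r_k-r_j .$$

So (8) applies to both $(i,k)$ and $(j,k)$, and $D^*\le D_{ik}+D_{jk}\lesssim\tau\delta_{ik}^\nu$.

The steps from $i$ to the predecessor $k'$ of $k$ contribute at most $6D^*$. The last step contributes at most $D_{k'k}\le3D^*+D_{ik}$. Hence the steps from $i$ to $k$ contribute $O(\tau\delta_{ik}^\nu)$ in total.

Start at the first index of $Z$ and restart at $k$ each time. This produces at most $z$ groups, whose values $\delta_{ik}$ sum to $O(1)$. By concavity $\sum\delta_{ik}^\nu\lesssim z^{1-\nu}$, so $\Pi\lesssim\tau z^{1-\nu}$. $\square$

**Theorem 14.** *Let $q>1$. The number $N$ of points returned by Algorithm 1 satisfies*

*(i) $N\lesssim\varepsilon^{-q/(q+1)}$ in every metric space;*

*(ii) $N\lesssim\varepsilon^{-(2q-1)/(2q+1)}$ in Euclidean spaces if $q>3/2$;*

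*(iii) $N=O_{q,\eta}(\varepsilon^{-1/2-\eta})$ for every $\eta>0$ in Euclidean spaces if $q\le3/2$.*

*Proof.* By Lemma 9(i), only regular indices need to be counted.

In a block $(P,R)$, say that a cell has *level* $s$ if $\tau(Z)/\theta\in[s,2s)$, where $s$ is a power of two. Lemma 11 gives $s\gtrsim1$. For a power of two $c$, consider the scales that contain at least $c$ and fewer than $2c$ cells of level $s$. Let $M$ be the number of these scales, and let $N'$ be the number of indices in their cells of level $s$.

We have $1\le c\le2/P$. We record $c$ through the power of two $y$ with $y\le1/(cP)<2y$, so that $1/2\le y\le1/P$.

Lemma 12 gives $Mc(s\theta)^{q-1}\lesssim(R/P)y^{-\lambda}$. Lemma 13 gives $N'\lesssim Mcs^\beta$, and Lemma 7 gives $N'\lesssim(MP/\varepsilon)^{1/2}$. Substituting, we get $N'\lesssim R^{1/(2q)}\min\{U,V\}$, where

$$U=\varepsilon^{-1+1/q}P^{-1/q}s^{\beta-q+1}y^{-\lambda},\qquad V=(P/\varepsilon)^{1-1/(2q)}s^{-(q-1)/2}y^{(1-\lambda)/2}.$$

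The sum over $R$ converges. It remains to sum $\min\{U,V\}$ over $P$, $s$ and $y$, each of which runs through a geometric progression. If a variable has exponents of opposite signs in $U$ and $V$, the sum over it is $\lesssim U^aV^{1-a}$, where $a$ is chosen to cancel that variable.

*ad (i).* Here $\beta=q$. Summing over $s$ with $a=(q-1)/(q+1)$ leaves

$$\varepsilon^{-q/(q+1)}\big(Py^{1-q\lambda}\big)^{1/(q+1)}.$$

Summing over $P\le1/y$ leaves $\varepsilon^{-q/(q+1)}y^{-q\lambda/(q+1)}$, which is summable in $y$.

*ad (ii).* Summing over $P$ with $a=(2q-1)/(2q+1)$ leaves

$$\varepsilon^{-a}\big(s^{e}\,y^{1-2q\lambda}\big)^{1/(2q+1)},\qquad e=(2q-1)(\beta-q+1)-(q-1).$$

We have $e=1-q$ for $q\ge2$ and $e=q(\frac32-q)$ for $q\le2$, so $e<0$. As $\gamma\to0$, $2q\lambda$ tends to $2q-2>1$. Hence for small $\gamma$ the sums over $s$ and $y$ converge.

*ad (iii).* Here $\beta=q/2$. Summing over $s$ with $a=q-1$ leaves

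$$\varepsilon^{-1/2}(Py)^{3/2-q}\,y^{(q-1-q\lambda)/2}.$$

We have $Py\le1$ and $y\le2/\varepsilon$, and there are $O(\log^2(1/\varepsilon))$ pairs $(P,y)$. The last exponent tends to $0$ as $\gamma\to0$. $\square$

## 6 Instances that need long lists

The lower bounds hold for lists of arbitrary locations, whether or not they are barycenters. We work with the *saving*

$$G_r(x):=n(1-F_r(x))=\sum_{a\in\mathcal A}\big(1-(d(x,a)/r)^q\big)_+ .$$

Call $x$ *$\eta$-good* at $r$ if $G_r(x)\ge\max G_r-\eta$. If $\varepsilon\le\eta/n$, an $\varepsilon$-list contains an $\eta$-good point for every radius. We will exhibit many *test radii* such that each location is $\eta$-good at only $O(1)$ of them.

Each construction has an integer parameter, and consecutive values of it give ratios $\eta/n$ of the same order. The bounds therefore hold for all small $\varepsilon$.

**Lemma 15.** *Let $q>1$ and let $X$ be a normed space. Suppose $\mathcal A$ consists of $W$ points at $0$ and at most $W/2$ others, and that $\sum_{\|a\|\le2r}(\|a\|/r)^{q-1}\lesssim L$. Put $t=(L/W)^{1/(q-1)}$ and $\Gamma(x)=G_r(x)-G_r(0)$. Then $\Gamma\lesssim Lt$ everywhere, and $\Gamma(x)\gtrsim Lt$ implies $\|x\|\asymp tr$.*

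*Proof.* Let $r=1$. If $\|x\|>1$, then $\Gamma(x)\le-W/2$. If $\|x\|\le1$, a point $a$ gains at most $q\|x\|\|a\|^{q-1}$, and it gains nothing if $\|a\|>2$. Hence $\Gamma(x)\le O(L)\|x\|-W\|x\|^q$, which gives both claims. $\square$

**Theorem 16.** *There are instances in which every $\varepsilon$-list has size*

*(i) $\gtrsim\varepsilon^{-1/2}$, on the line, for $q\ge1$;*

*(ii) $\gtrsim\varepsilon^{-(2q-1)/(2q+1)}$, on the line, for $q>1$;*

*(iii) $\gtrsim\varepsilon^{-q/(q+1)}$, in the Manhattan norm in dimension $O(\varepsilon^{-1/(q+1)})$, for $q>1$;*

*(iv) $\gtrsim\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$, in a finite metric space, for $q=1$.*

*Proof. ad (i).* Choose $h_1\ll\dots\ll h_{m+1}$. For $i\le m$, let cluster $i$ consist of $i$ points with spacing $h_i$. Keep the clusters more than $h_{m+1}$ apart.

Test at $r_i=h_{i+1}/3$ for $2\le i\le m$. A point of cluster $i$ saves more than $i-\frac12$, while a location farther than $r_i$ from that cluster saves at most $i-1$. So no location is $\frac12$-good at two test radii. Finally, $n\asymp m^2$.

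In (ii) and (iii), $K$ is a large constant. The implied constants do not depend on $K$ until it has been fixed in the last step.

*ad (ii).* We build $L$ clusters that take turns at being the best one. Let $W=2\lceil KL^{2q-1}\rceil$, so that

$$t=(L/W)^{1/(q-1)}\asymp K^{-1/(q-1)}L^{-2}.$$

Place $W$ points at each of $L$ centers $o_1,\dots,o_L$. Let $c_h=2^{h/L}$. For $1\le i\le W/2$, let $b_i$ be the mean of the $c_h$ with $\max\{1,i-L+1\}\le h\le i$. Add a group of $\min\{i,L\}$ points at $o_k+b_i^{1/q}$, where $k\equiv i\pmod L$.

The test radii are given by $r_i^q=2^{(i+1/2)/L}$ for $L\le i\le W/2$. The centers are so far apart that no ball with a test radius meets two clusters.

The groups of a cluster become active in the order of their indices. So, with $C=r^q$,

$$G_r(o_k)=W+\max_{i'}\sum_{h=1}^{i'}(1-c_h/C),$$

where $i'$ is $0$ or an index congruent to $k$. For $r=r_i$ the sum is largest at $i'=i$, and every other $i'$ gives a value smaller by $\gtrsim1/L$. Thus the center $o_k$ with $k\equiv i$ beats all other centers by $\gtrsim1/L$.

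Lemma 15 applies to each cluster, because its groups have at most $L$ points and their distances grow geometrically. Moving away from a center therefore gains $O(Lt)$. For large $K$, no location that serves another cluster is as good as $o_k$.

Now move from $o_k$ to the right by $Dr_i$, with $D\le1/4$. Since $1/4\le b_i/r_i^q\le1$, each of the $L$ points of group $i$ gains at least $D/4$. Every other point of the cluster loses at most $D^q$. The net gain is at least $LD/4-2WD^q$, which is $\gtrsim Lt$ when $D$ is a small multiple of $t$.

Let $\eta$ be a small multiple of $Lt$. By Lemma 15, every $\eta$-good point at $r_i$ has distance $\asymp tr_i$ from $o_k$. The test radii of one cluster grow by the factor $2^{1/q}$, so each location is $\eta$-good at $O(1)$ test radii. For fixed $K$ there are $\asymp L^{2q-1}$ test radii, and $\eta/n\asymp L^{-(2q+1)}$.

*ad (iii).* We work in $\mathbb R^{L+1}$ with unit vectors $e_0,\dots,e_L$ and all-ones vector $\mathbf 1$. Let $u_h=1+h/L$. A *layer* consists of the $3L$ points

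$$\frac{u_h}{L+1}\,\sigma,\qquad\sigma\in\{\mathbf 1,\ \mathbf 1-2e_{h-1},\ 2e_h-\mathbf 1\},\quad1\le h\le L .$$

Let $W=\lceil KL^q\rceil$, so that $t=(L/W)^{1/(q-1)}\asymp K^{-1/(q-1)}/L$. The instance has $W$ points at $0$ and $\lfloor W/(6L)\rfloor$ layers. The $k$-th layer is scaled by $H^k$, where $H$ is very large. The test radii are $H^k(u_j+\frac1{2L})$, for all $k$ and $L/2\le j\le L$.

Fix $(k,j)$ and divide all lengths by $H^k$. Moving the earlier layers to $0$ changes $G_r$ uniformly by an amount that tends to $0$ as $H\to\infty$. We may thus assume that $W'\in[W,\frac32W]$ points lie at $0$. Lemma 15 then applies.

Let $D=\|x\|\le1/(2L)$. The points of layer $k$ have distances $u_h-\langle\sigma,x\rangle$ from $x$. These are at most $r$ for $h\le j$ and at least $r$ for $h>j$. Later layers are inactive. Taylor expansion gives

$$r^q\,\Gamma(x)=\langle\psi,x\rangle-W'D^q+O(LD^2),\qquad\psi=q\sum_{h\le j}u_h^{q-1}(\mathbf 1+2e_h-2e_{h-1}).$$

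With $A=q\sum_{h\le j}u_h^{q-1}\asymp L$, we have $\psi_j\ge A+2$ and $|\psi_i|\le A$ for $i\ne j$.

A small multiple of $te_j$ has $\Gamma\gtrsim Lt$. So if $\eta$ is a small multiple of $t$, every $\eta$-good point $x$ has $D\asymp t$. For large $K$ this implies $D\le1/(2L)$. If moreover $|x_j|\le D/2$, then for large $K$

$$r^q\big(\Gamma(De_j)-\Gamma(x)\big)\ge D-O(LD^2)\ge D/2,$$

which is impossible when $\eta/t$ is small enough.

In the original units, an $\eta$-good point therefore has norm $\asymp tH^k$, and more than half of this norm lies in coordinate $j$. These properties determine $(k,j)$. For fixed $K$ there are $\asymp L^q$ test radii, and $\eta/n\asymp L^{-(q+1)}$.

*ad (iv).* The space is the vertex set of a weighted graph, with the shortest-path metric. Let $H$ be a large integer and $M=4H\cdot729^H$. The clusters of level $0$ are $3^H$ single vertices, of which the $k$-th carries $(3^H+k)M$ points. For $h=1,\dots,H$, and within each level in increasing order of $k$, we join three consecutive clusters of level $h-1$ into a cluster of level $h$.

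*The joining step.* Choose one vertex, called a *pole*, in each of the three clusters. Put

$$N_h=3^h27^H,\qquad u_i=2\cdot9^H(1+1/N_h)^i,\qquad b_i=\frac{u_i}{4N_h}\qquad(1\le i\le HN_h).$$

Since $u_i\le2\cdot9^He^H\le N_h$, we have $b_i\le1/4$. For each $i$, add a vertex $y_i$ carrying no points and a vertex $a_i$ carrying $N_h$ points.

Join each $y_i$ to the three poles by edges of length $1$. Join it to each $a_l$ by an edge of length $u_l$, with two exceptions: the edge $y_ia_i$ has length $u_i-b_i$, and the edge $y_ia_{i+1}$, if present, has length $u_{i+1}+b_i$. All these edges are shortest paths. The test radii are $r_i=u_i+2b_i$.

The unit of length is chosen anew in each step. It is so large that it exceeds all earlier test radii and makes the diameters of all existing clusters negligible. At the test radii of one step we may therefore ignore later edges and contract each of the three clusters to its pole.

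*Counting points.* A step of level $h$ adds $HN_h^2=9^hM/4$ points. Hence $9^HM\le n\le3\cdot9^HM$. Let $m$ be the number of points in the three clusters being joined.

The clusters of level $h-1$ have between $\omega$ and $2\omega$ points, for some $\omega\ge9^hM/3$. So $m\ge3\omega$, and no pole carries more than $m/2$ points. Consecutive clusters of level $h$ differ by $9^hM$ points, so each earlier one has at most $m-\frac34 9^hM$ points. A vertex of a later step carries at most $81^H\le\omega$ points.

Every location outside the current cluster thus saves at most $m-9^hM/3$. This is less than $m(1-1/r_i)$, because $m/r_i\le\frac32M$.

*Comparing locations.* At $r=r_i$ put

$$G_0=m(1-1/r)+N_h\sum_{l\le i}(1-u_l/r).$$

- The vertex $y_i$ saves $G_0+N_hb_i/r\ge G_0+\frac15$.
- A vertex $y_l$ with $l\ne i$ saves $G_0$. For $l<i$ its two exceptional edges cancel, and for $l>i$ both have length at least $r$.
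- A pole saves at most $G_0$. It has distance $2$ from at least $m/2$ of the $m$ points, and distance at least $u_l$ from each $a_l$.
- A vertex $a_l$ saves at most $G_0$. With $s=\min\{u_l,r\}\ge2$, it gains $N_hs/r$ on its own points and nothing on the other $a_{l'}$. It loses at least $m(s-1)/r$ on the poles, and $m\ge2N_h$.

So $y_i$ is the only $\frac16$-good location at $r_i$. The total number of test radii is $\sum_h3^{H-h}HN_h=H^2\,81^H$. Since $n\asymp H\,81^{2H}$, this is $\asymp\sqrt n\,\log^{3/2}n$. $\square$

Theorems 10, 14 and 16 combine to the following table.

| | $q=1$ | $1<q\le3/2$ | $q>3/2$ |
|---|---|---|---|
| $\mathcal N_q(\varepsilon)$ | $\Theta\big(\varepsilon^{-1/2}\log^{3/2}\frac1\varepsilon\big)$ | $\Theta\big(\varepsilon^{-q/(q+1)}\big)$ | $\Theta\big(\varepsilon^{-q/(q+1)}\big)$ |
| $\mathcal N_q^{\rm E}(\varepsilon)$ | $\varepsilon^{-1/2+o(1)}$ | $\varepsilon^{-1/2+o(1)}$ | $\Theta\big(\varepsilon^{-(2q-1)/(2q+1)}\big)$ |

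## 7 Discussion and outlook

A bounded number of locations serves all cutoffs to any given accuracy. Algorithm 1 attains the worst-case exponent in every entry of the table, although it uses nothing about the space except its barycenters and their costs. For Euclidean distances the worst exponent already occurs on the line.

Three questions remain open.

- For Euclidean distances and $q\le3/2$ we have determined the exponent, but not the exact order.
- The instances in Theorem 16(iii) have growing dimension, and those in (iv) are not normed spaces. We do not know the worst case over all norms in a fixed dimension $k\ge2$.
- The best factor for a single location is known only in the two cases of Theorem 3.
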